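# Muon turns rich-get-richer routing into uniform expert usage

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture of Experts (MoE) routers reinforce their own choices, which is the usual explanation for expert collapse. Wang, Hayou and Nalisnick observed that Muon can restore balance without any balancing mechanism, but their analysis of Muon covers a single update. We prove recovery along the whole trajectory. Suppose the negative router gradient is a positive definite matrix times the router, where the matrix may be arbitrarily ill-conditioned and chosen adversarially at every step. Then Muon, with any momentum and from any full-rank start, drives the router to a regular simplex. For isotropic hidden states, each of the $E$ top-$k$ loads converges to exactly $1/E$, exponentially fast under weight decay. Gradient descent can collapse onto $2k$ experts under the same feedback. For inexact updates we find the sharp worst-case exponent of the number of experts in use. We also prove recovery for a softmax layer whose router and experts are trained jointly, and show that AdamW on the router can fail there. Finally, we locate the threshold at which a direction shared by all tokens can defeat Muon.

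## 1. Introduction

Experts that receive more tokens improve faster and then attract still more tokens [10, 13]. Wang et al. [16] found that Muon [6] resists this feedback and can recover from an unbalanced start. Lau and Su [9] also report more even loads with Muon on the router, while Hernanz [5] finds overloads under Muon when the router inputs share a direction. The explanation in [16] is that a full-rank Muon update moves all router rows equally far. As its authors note, this does not control the loads. A sum of orthogonal matrices can have any spectrum.

This paper explains how the updates add up to a balanced router. Under self-reinforcing feedback, the geometric mean of the router's singular values grows at the largest rate available to the top singular value. The spectrum is therefore forced to flatten.

The closest results show that Muon grows singular values at equal rates in linear models and matrix factorization. They assume that weights and gradients have aligned singular vectors [11, 15], or derive near-alignment from a small initialization in continuous time [8]. Beneventano et al. [2] study a bias toward flat spectra in continuous time. Chen et al. [3] relate Muon with weight decay to a spectral-norm constraint, whose stationary points need not have flat spectra. Our main theorem needs no alignment of singular vectors, small step size or fixed loss, and it treats momentum exactly. To our knowledge it is the first guarantee on expert loads under Muon.

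### 1.1. Mixture of experts

A router $P$ maps a hidden state $h\in\mathbb R^d$ to logits $z=Ph\in\mathbb R^E$. The token goes to the set $S(z)$ of the $k$ largest logits, where $1\le k<E$ and ties are broken uniformly at random. The loads and their perplexity are

$$u_e=\tfrac1k\Pr[e\in S(Ph)],\qquad \mathrm{Perp}(u)=\exp\Big(-\sum_e u_e\log u_e\Big)\in[k,E].$$

We call $h$ *isotropic* if its direction is uniform on the sphere.

Selection and softmax ignore a common shift of the logits. The columns of the router gradient therefore lie in $\mathcal Z=\{z:\mathbf 1^\top z=0\}$, and the mean row of $P$ plays no role. We subtract it and regard $P$ as a map into $\mathcal Z$, which has dimension $n=E-1\le d$. Identities, inverses and determinants are taken on $\mathcal Z$, and $\Pi$ is the projection onto it.

Write $K=PP^\top$, let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $P$, and set

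$$\mathrm{vol}(P)=(\sigma_1\cdots\sigma_n)^{1/n}.$$

The rows of $P$ form a regular simplex exactly when $\sigma_1=\sigma_n>0$.

### 1.2. Muon and reinforcing feedback

Let $V_t$ be the negative router gradient. Muon with momentum $\beta\in[0,1)$, step sizes $\eta_t>0$ and weight decay $\lambda\ge0$ is

$$M_t=\beta M_{t-1}+V_t,\qquad O_t=(M_tM_t^\top)^{-1/2}M_t,\qquad P_{t+1}=\gamma_tP_t+\eta_tO_t, \tag{1}$$

where $M_{-1}=0$ and $\gamma_t=1-\lambda\eta_t>0$. Define

$$\Gamma_t=\prod_{s<t}\gamma_s,\qquad R_0=0,\qquad R_{t+1}=\gamma_tR_t+\eta_t.$$

Thus $R_t=(1-\Gamma_t)/\lambda$ if $\lambda>0$, and $R_t=\sum_{s<t}\eta_s$ otherwise. We call the feedback **reinforcing** if, whenever $P_t$ has rank $n$,

$$V_t=\Lambda_tP_t\quad\text{for some symmetric }\Lambda_t\succ0. \tag{2}$$

A gradient step then adds $\eta_t\Lambda_tz$ to each token's logits, amplifying current preferences at unequal rates. The matrices $\Lambda_t$ may depend arbitrarily on the experts and on the past, and need not commute.

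This feedback can collapse a router. Let $\Lambda$ be constant, with a simple top eigenvalue whose eigenvector $w$ has distinct entries. Gradient descent gives $P_t=(\gamma I+\eta\Lambda)^tP_0$, which tends to rank one after normalization. In the limit, only the experts with the $k$ largest or $k$ smallest entries of $w$ receive tokens.

## 2. Muon restores balance under every reinforcing feedback

**Theorem 1 (Recovery of balance (Proof in App. A))** *Let $P_0$ have rank $n$, and put $r_0=\sigma_1(P_0)$ and $v_0=\mathrm{vol}(P_0)$. Under (1) and (2), for every $t$,*

$$R_t+\Gamma_tv_0\;\le\;\mathrm{vol}(P_t)\;\le\;\sigma_1(P_t)\;\le\;R_t+\Gamma_tr_0. \tag{3}$$

*Let $\varepsilon_t=n\Gamma_t(r_0-v_0)/(R_t+\Gamma_tv_0)$. Then $\sigma_1(P_t)/\sigma_n(P_t)\le\exp(\varepsilon_t)$. For isotropic hidden states, the loads at step $t$ satisfy*

$$\exp(-n\varepsilon_t)\le E\,u_e\le\exp(\varepsilon_t)\ \text{ for all }e,\qquad \mathrm{Perp}(u)\ge E\exp(-\varepsilon_t^2). \tag{4}$$

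*In particular, every load converges to $1/E$ whenever $\sum_t\eta_t=\infty$.*

For a constant step size, $\varepsilon_t\le n\lambda r_0\gamma^t/(1-\gamma^t)$ with weight decay and $\varepsilon_t\le nr_0/(\eta t)$ without it. These bounds do not depend on the initial imbalance, the momentum or the conditioning of $\Lambda_t$. The rate $\Gamma_t/R_t$ cannot be improved, since $\Lambda_t=I$ gives $\sigma_i(P_t)=R_t+\Gamma_t\sigma_i(P_0)$.

**Which feedback is reinforcing.** Some hypothesis is necessary, because a task can require unequal loads. Condition (2) holds when the loss rewards decisive logits in a convex way.

**Proposition 2 (Convex rewards reinforce (Proof in App. B))** *Let $h\sim\mathcal N(0,I)$ and let $P$ have rank $n$. Suppose $V=\mathbb E[\nabla\Phi(Ph)h^\top]$, where $\Phi:\mathcal Z\to\mathbb R$ is locally Lipschitz and its gradient has polynomial growth. Then $V=\Lambda P$ for the symmetric matrix*

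$$\Lambda=\mathbb E[\nabla\Phi(z)z^\top]K^{-1}.$$

*If $\Phi$ is convex and is not affine on any line, then $\Lambda\succ0$.*

The reward $\Phi$ may change at every step and may favor particular experts. The basic example is the sum $T(z)$ of the $k$ largest logits, for which

$$V=\mathbb E\big[\Pi\mathbf 1_{S(Ph)}\,h^\top\big]. \tag{5}$$

Here each router row accumulates the tokens sent to it, an idealization of the behavior described by Ahrac et al. [1].

A second example has experts that specialize. Take the top-$k$ autoencoder $\hat h=\sum_{e\in S}(z_e)_+w_e$ with loss $-\langle h,\hat h\rangle$ and $d\ge E$. Run Muon on $P$ and on the matrix $W$ with rows $w_e$, starting from any full-rank $W_0=P_0$. The two gradients agree when $W=P$, so the matrices stay equal. The reward is the convex function $\frac12\max_{|S|=k}\sum_{e\in S}(z_e)_+^2$. Theorem 1 and Proposition 2 hold with the same proofs for $\mathcal Z=\mathbb R^E$ and $n=E$. The experts therefore become orthogonal and equally used.

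**Inexact updates.** In practice the orthogonalization is approximate and (2) does not hold exactly. Let $M_t$ now be whatever matrix is orthogonalized, for any loss, minibatch or form of momentum. Decompose it as $M_t=B_tP_t+N_t$ with $N_tP_t^\top=0$.

Call $B$ *$\theta$-sectorial* if $x^*Bx\ne0$ and $|\arg x^*Bx|\le\theta$ for all complex $x\neq0$. For $\theta=0$ this means symmetric positive definite.

**Theorem 3 (Sharp exponent for inexact Muon (Proof in App. C))** *Let $P_0$ have rank $n$, and let $P_{t+1}=\gamma_tP_t+\eta_tO_t$ with $\sum_t\eta_t=\infty$. Fix $0<a\le b$ and $\theta,\varphi\in[0,\pi/2)$. Suppose that at every step:*

- *$O_t=H_tM_t$ for a symmetric $H_t\succ0$, and the singular values of $O_t$ lie in $[a,b]$;*
- *$B_t$ is $\theta$-sectorial, and $N_tN_t^\top\preceq\tan^2\!\varphi\;B_tK_tB_t^\top$.*

*Put $c=(a/b)\cos\theta\cos\varphi$. For isotropic hidden states,*

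$$\liminf_{t\to\infty}\mathrm{Perp}(u)\;\ge\;k\exp\big(c^2m_{E,k}^2/2\big)\;\ge\;k\,(E/k)^{c^2-o(1)},$$

*where $m_{E,k}$ is the expected mean of the $k$ largest of $E$ independent standard Gaussians, and $o(1)$ refers to $E/k\to\infty$. For fixed $k$ and $d\ge2n$, the exponent $c^2$ cannot be increased.*

Newton–Schulz iterations that map the singular values into $[a,b]$ satisfy the first condition. In the worst case, their accuracy determines what power of $E$ stays in use.

## 3. Joint training of the router and the experts

We now derive (2) from backpropagation through a softmax layer, where the reward is not convex. With $s=\mathrm{softmax}(Ph)$ and residual multiplier $\alpha>0$, the loss is

$$\frac12\,\mathbb E\,\Big\|y-\alpha\sum_{e\in S(Ph)}s_eW_ef(h)\Big\|^2,\qquad h\sim\mathcal N(0,I_d). \tag{6}$$

The fixed feature map $f$ may be nonlinear. We require $\|f(h)\|=1$ and $\Pr[v^\top f(h)=0]=0$ for all $v\ne0$. The target is $y=Uf(h)$, where $U$ has orthonormal columns. Any single expert can represent this target, so the task prescribes no division of the tokens.

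Backpropagation holds $S$ fixed. Muon trains $P$ and each $W_e$ with $\lambda>0$, any $\beta$, and a constant $\eta\in(0,1/\lambda)$. The experts start at zero, where the router gradient vanishes, so we let them take one step (step $-1$) with the router held fixed.

**Theorem 4 (Recovery in a trained layer (Proof in App. D))** *For every $\kappa\ge1$ there is $\delta>0$, depending only on $\kappa,E,k,\lambda$, with the following property. Suppose $P_0$ has rank $n$ and*

$$\sigma_1\le\kappa,\qquad\sigma_1/\sigma_n\le\kappa,\qquad\sigma_1-\sigma_n\le\delta.$$

*(a) With population gradients and $\alpha\le\lambda$, the bounds (3) and (4) hold for all $t$.*

*(b) Let the target be $Uf(h)+y'$, where $y'$ is any function of $h$ and fresh noise with $\|y'\|\le\zeta$. Use fresh minibatches of size $N$. Given a horizon $t_*\ge1$ and $p\in(0,1)$, put*

$$\chi=\eta+\zeta+\sqrt{\log(2t_*/p)/N}.$$

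*There are $c_*,C>0$, independent of $\alpha,\eta,y',\zeta,N,t_*,p$, such that if $\alpha,\chi\le c_*$, then with probability at least $1-p$, (4) holds for all $t\le t_*$ with $\varepsilon_t+C\chi^2$ in place of $\varepsilon_t$.*

The hypothesis covers every full-rank router, however unbalanced, at a small enough scale. It also covers i.i.d. $\mathcal N(0,1/d)$ initialization, with probability tending to one as $d\to\infty$.

Depth scaling $\alpha\propto1/\sqrt L$ gives the conditions on $\alpha$ at large depth $L$. They keep the layer from overshooting its target. Muon on the experts then makes all experts improve equally fast, whatever their loads, and Muon on the router removes the imbalance already present. The last step depends on the router's optimizer.

**Proposition 5 (AdamW need not recover (Proof in App. D.1))** *Let $k\le E/2$, and fix Adam parameters $0\le\beta_1<\sqrt{\beta_2}<1$ and $\epsilon=0$. In the setting of Theorem 4(a), for all large $d$ there is a matrix $\bar P$ with the following property. Let $\lambda'\ge\lambda\sqrt d$, and start from $P_0=x_0\bar P$ with any sufficiently small $x_0>0$.*

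- *With Muon on the router, every load converges to $1/E$.*
- *With AdamW on the router, using weight decay $\lambda'$ and any step size in $(0,1/\lambda')$, at least 49% of the tokens select the same $k$ experts at every step.*

The factor $\sqrt d$ gives the two routers comparable row norms.

## 4. Hidden-state geometry limits what Muon can balance

For the feedback (5), convergence to a simplex does not require isotropy. In this section, if $M_t$ has rank below $n$, then $O_t$ is any maximizer of $\langle M_t,O\rangle$ subject to $OO^\top=I$.

**Theorem 6 (General hidden states (Proof in App. E))** *Suppose $\mathbb E\|h\|<\infty$ and the direction of $h$ has a positive density on the sphere. Run Muon on (5) from any $P_0$, with any $\beta$, $\lambda>0$ and constant $\eta\in(0,1/\lambda)$. Then $\lambda^2P_tP_t^\top\to I$, and $\liminf_t u_e>0$ for every expert.*

The remaining imbalance comes from the hidden states. For a shared direction we can quantify it.

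**Corollary 7 (Shared-direction threshold (Proof in App. E))** *In Theorem 6 let $h\sim\mathcal N(\mu,I)$. Then $\liminf_t\mathrm{Perp}(u)\ge E\exp(-\|\mu\|^2/2)$. For $k=1$, fixed $\nu>0$ and $E\to\infty$:*

- *if $\|\mu\|^2\le(2-\nu)\log E$, every trajectory has $\limsup_t\max_eu_e=o(1)$;*
- *if $\|\mu\|^2\ge(2+\nu)\log E$, Muon has a fixed router with $u_1=1-o(1)$.*

The cross-token cosine of [16] is $\|\mu\|^2/(d+\|\mu\|^2)$ here, so the threshold lies at a cosine of about $2\log E/d$. This is consistent with [5], where centering the router input removed the overload.

**Scope.** We do not prove that language-model gradients satisfy (2), although the angles in Theorem 3 can be measured during training. Theorem 4 concerns one layer and targets close to one that any expert can represent. Proposition 5 uses one symmetric initialization and does not say that AdamW always fails.

## Appendix A. Proof of Theorem 1

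Throughout the appendices, $\xi$ is a standard Gaussian vector in $\mathcal Z$, and matrix norms are operator norms.

**Part 1: One step increases the volume.** We state this step in the generality needed for Theorem 3.

**Lemma 8 (Volume growth)** *Let $P$ have rank $n$ and let $M=BP+N$, where $B$ is $\theta$-sectorial, $NP^\top=0$ and $NN^\top\preceq\tan^2\!\varphi\,BKB^\top$. Let $O=HM$ with $H\succ0$ symmetric. Then, for $\gamma,\eta>0$,*

$$\mathrm{vol}(\gamma P+\eta O)\ge\gamma\,\mathrm{vol}(P)+\eta\cos\theta\cos\varphi\,\mathrm{vol}(O).$$

**Proof** We have $\gamma P+\eta O=(\gamma I+\eta HB)P+\eta HN$. The two terms have orthogonal row spaces, so their Gram matrices add. Hence

$$\mathrm{vol}(\gamma P+\eta O)\ge|\det(\gamma I+\eta HB)|^{1/n}\,\mathrm{vol}(P).$$

The matrix $HB$ is similar to $H^{1/2}BH^{1/2}$, which is $\theta$-sectorial. Its eigenvalues $x_i$ therefore satisfy $|\arg x_i|\le\theta$, so $|\gamma+\eta x_i|\ge\gamma+\eta|x_i|\cos\theta$. The geometric mean is superadditive, as in Minkowski's determinant inequality. Thus

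$$|\det(\gamma I+\eta HB)|^{1/n}\ge\gamma+\eta\cos\theta\,|\det HB|^{1/n}.$$

Finally,

$$OO^\top=H(BKB^\top+NN^\top)H\preceq\cos^{-2}\!\varphi\;HBKB^\top H.$$

Taking determinants gives $|\det HB|^{1/n}\mathrm{vol}(P)\ge\cos\varphi\,\mathrm{vol}(O)$. ■

**Part 2: Momentum stays reinforcing.** The buffer contains gradients taken at earlier routers. Nevertheless, we claim that $P_t$ has rank $n$ and $M_t=B_tP_t$ for a symmetric $B_t\succ0$.

This holds at $t=0$ with $B_0=\Lambda_0$. Assume it at time $t$, and put $H_t=(M_tM_t^\top)^{-1/2}$. Then

$$P_{t+1}=(\gamma_tB_t^{-1}+\eta_tH_t)M_t.$$

The factor in parentheses is symmetric positive definite. So $P_{t+1}$ has rank $n$, and $M_{t+1}=B_{t+1}P_{t+1}$ with

$$B_{t+1}=\beta(\gamma_tB_t^{-1}+\eta_tH_t)^{-1}+\Lambda_{t+1}\succ0.$$

**Part 3: From volume to loads.**

**Lemma 9 (Load bounds)** *Suppose $0<v\le\mathrm{vol}(P)\le\sigma_1(P)\le r$ and $\varepsilon\ge n(r-v)/v$. Then $\sigma_1-\sigma_n\le n(r-v)$ and $\sigma_1/\sigma_n\le\exp(\varepsilon)$. For isotropic $h$, (4) holds with $\varepsilon$ in place of $\varepsilon_t$.*

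**Proof** By AM–GM, $\sum_i(r-\sigma_i)\le n(r-v)$, which gives the first claim. The numbers $y_i=\log(r/\sigma_i)\ge0$ satisfy $\sum_iy_i\le n\log(r/v)\le\varepsilon$, which gives the second.

Selection is scale invariant, so we may take $h\sim\mathcal N(0,I)$ and rescale $z$ freely. The vector $z/r$ has covariance at most $I$, so its density is at most $\prod_i(r/\sigma_i)\le\exp(\varepsilon)$ times that of $\xi$. The vector $z/\sigma_n$ has covariance at least $I$, so its density is at least $\prod_i(\sigma_n/\sigma_i)\ge\exp(-n\varepsilon)$ times that of $\xi$. Exchangeability gives $\Pr[e\in S(\xi)]=k/E$, and the bounds on $u_e$ follow.

A uniformly chosen member of $S(z)$ has law $u$. By data processing,

$$\log\frac E{\mathrm{Perp}(u)}\le\mathrm{KL}(z/r\,\|\,\xi)=\frac12\sum_i\big(\exp(-2y_i)-1+2y_i\big)\le\sum_iy_i^2\le\varepsilon^2.\qquad■$$

**Combining.** All singular values of $O_t$ equal one. Part 2 and Lemma 8, with $\theta=\varphi=0$, give $\mathrm{vol}(P_{t+1})\ge\gamma_t\mathrm{vol}(P_t)+\eta_t$. The triangle inequality gives $\sigma_1(P_{t+1})\le\gamma_t\sigma_1(P_t)+\eta_t$. Iterating proves (3), and Lemma 9 gives the remaining bounds. If $\sum_t\eta_t=\infty$, then $\Gamma_t/R_t\to0$ and so $\varepsilon_t\to0$. □

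## Appendix B. Proof of Proposition 2

**Symmetry.** This is Gaussian integration by parts [14]. Since $\mathbb E[h\mid z]=P^\top K^{-1}z$, we have $V=\Lambda P$. If $p_K$ is the density of $z$, then

$$\Lambda=-\int\nabla\Phi\,(\nabla p_K)^\top=\int\Phi\,\nabla^2p_K,$$

which is symmetric.

**Positivity.** For $v\ne0$, let $\tau=v^\top K^{-1}z/(v^\top K^{-1}v)$ and $z'=z-\tau v$. These jointly Gaussian variables are uncorrelated, hence independent, and

$$v^\top\Lambda v=(v^\top K^{-1}v)\,\mathbb E\big[\tau\,v^\top\nabla\Phi(z'+\tau v)\big].$$

For almost every $z'$, the factor multiplying $\tau$ is the derivative of a convex, non-affine function of $\tau$. It is nondecreasing and not almost everywhere constant, so its covariance with $\tau$ is positive. □

The proposition applies to $T$, whose slopes at the two ends of a line with direction $v$ are $T(v)>0$ and $-T(-v)<0$. It applies to the autoencoder reward, which grows quadratically at one end or both ends of every line.

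## Appendix C. Proof of Theorem 3

**Part 1: Lower bound.** Lemma 8 and the triangle inequality give

$$\mathrm{vol}(P_t)\ge cbR_t+\Gamma_tv_0,\qquad\sigma_1(P_t)\le bR_t+\Gamma_tr_0.$$

Thus $\liminf_t\mathrm{vol}(P_t)/\sigma_1(P_t)\ge c$. We estimate $\mathbb E\,T(z)$, with $z=K^{1/2}\xi$, in two ways.

The function $X\mapsto\mathbb E\,T(X\xi)$ is convex and invariant under conjugation by permutations. The average of the conjugates of $K^{1/2}$ is $(\operatorname{tr}K^{1/2}/n)I$. Jensen's inequality and AM–GM give

$$\mathbb E\,T(z)\ge\mathrm{vol}(P)\,\mathbb E\,T(\xi)=\mathrm{vol}(P)\,k\,m_{E,k}.$$

The upper bound is the selection-bias argument of Russo and Zou [12]. For any event $\mathcal A$ of positive probability and any $x>0$, Jensen's inequality gives

$$\exp\big(x\,\mathbb E[z_e\mid\mathcal A]\big)\le\exp(x^2\sigma_1^2/2)/\Pr[\mathcal A].$$

Optimize over $x$ with $\mathcal A=\{e\in S\}$, and use concavity of the square root:

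$$\frac{\mathbb E\,T(z)}k\le\sigma_1\sum_eu_e\sqrt{2\log\frac1{ku_e}}\le\sigma_1\sqrt{2\log\frac{\mathrm{Perp}(u)}k}.$$

Comparing the two estimates proves the first inequality. For the second, split the coordinates into $k$ blocks of size at least $\lfloor E/k\rfloor$ and take each block's maximum. This gives $m_{E,k}\ge(1-o(1))\sqrt{2\log(E/k)}$.

**Part 2: Sharpness.** There is nothing to prove if $c=1$. Otherwise fix $c'\in(c,1)$. Choose a set $A$ of $E^{c'^2}+O(1)$ experts with $E-|A|$ even. Decompose $\mathcal Z$ into the vectors supported on $A$ and their orthogonal complement. The complement has even dimension, so it carries a skew-symmetric orthogonal map $J$.

Take $\lambda>0$, a constant $\eta$ and $K_0=I$. Given $K_t=x_t^2I\oplus y_t^2I$, choose

$$B_t=I\oplus(\cos\theta\,I+\sin\theta\,J),\qquad N_tN_t^\top=0\oplus y_t^2\tan^2\!\varphi\,I,\qquad H_t=\frac b{x_t}I\oplus\frac{a\cos\varphi}{y_t}I.$$

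We can arrange $N_tP_t^\top=0$ because $d\ge2n$. Then $O_tO_t^\top=b^2I\oplus a^2I$, so the hypotheses hold. The matrix $K_{t+1}$ has the same block form, with

$$x_{t+1}=\gamma x_t+\eta b,\qquad y_{t+1}^2=(\gamma y_t+\eta cb)^2+\eta^2(a^2-c^2b^2).$$

Both recursions are contractions. Their limits are $x=b/\lambda$ and the positive root $y$ of $\lambda(1+\gamma)y^2=2\gamma cby+\eta a^2$. As $\eta\to0$ we have $y/x\to c$, so fix $\eta$ with $y/x<c'$.

Let $g_1,\dots,g_E$ be independent standard Gaussians, with mean $\bar g_A$ over $A$. Up to a common shift, the limiting logits are $xg_e-(x-y)\bar g_A$ on $A$ and $yg_e$ elsewhere. With probability $1-o(1)$, the $k$ largest logits in $A$ are $(xc'+o(1))\sqrt{2\log E}$, and all logits outside $A$ are at most $(y+o(1))\sqrt{2\log E}$. So $A$ carries load $1-o(1)$, and $\mathrm{Perp}(u)\le E^{c'^2+o(1)}$. □

## Appendix D. Proof of Theorem 4

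Let $g(z)=\max_{|S|=k}\sum_{e\in S}s_e(z)<1$ be the selected gate mass. It is Lipschitz, and almost everywhere

$$\nabla g=D(z)\mathbf 1_{S(z)},\qquad D(z)=\mathrm{diag}(s)-ss^\top.$$

Put $\Phi_\omega=g-\omega g^2/2$ and $\omega_t=\alpha R_{t+1}$. For $t\ge0$, the sequence $\omega_t$ is increasing and lies in $(0,1)$.

**Part 1: The experts improve equally fast.** In case (a) we claim that $W_{e,t}=R_{t+1}U$ as long as all loads have been positive. This is true at $t=-1$. If it holds at time $t$, the residual is $(1-\omega_tg)Uf$, and the negative gradient of expert $e$ is $\alpha U\Sigma_{e,t}$, where

$$\Sigma_{e,t}=\mathbb E\big[\mathbf 1_{e\in S}\,s_e(1-\omega_tg)ff^\top\big]\succ0. \tag{7}$$

The expert's momentum is therefore $U$ times a positive definite matrix. Its orthogonal factor is $U$, which proves the claim. Backpropagation to the router now gives

$$V_t=\omega_t\,\mathbb E\big[\nabla\Phi_{\omega_t}(P_th)h^\top\big]. \tag{8}$$

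**Part 2: The softmax gate reinforces.** Let $\Lambda(\omega,P)$ be the matrix of Proposition 2 for $\Phi_\omega$.

**Lemma 10 (Positivity region)** *Given $\rho_*>0$ and $\kappa_*\ge1$, there is $\delta_*=\delta_*(\rho_*,\kappa_*,E,k)>0$ such that $\Lambda(\omega,P)\succ0$ for all $\omega\in[0,1]$ and all $P$ in*

$$\mathcal G=\{P:\ 0<\sigma_1\le\rho_*,\ \ \sigma_1\le\kappa_*\sigma_n,\ \ \sigma_1-\sigma_n\le\delta_*\}.$$

**Proof** Write $K^{1/2}=\rho X$ with $\rho=\sigma_1$. Then $\rho\Lambda$ equals

$$\Theta(\omega,\rho,X)=\mathbb E\big[(1-\omega g(\rho X\xi))\,D(\rho X\xi)\,\mathbf 1_{S(X\xi)}\,\xi^\top\big]X^{-1}.$$

Ties have probability zero. By dominated convergence, $\Theta$ is continuous on the compact set where $\omega\in[0,1]$, $\rho\in[0,\rho_*]$ and $\kappa_*^{-1}I\preceq X\preceq I$. It is symmetric by Proposition 2.

At $\rho=0$ we have $g=k/E$ and $D=\Pi/E$. Then $\Theta$ is a positive multiple of the matrix of Proposition 2 for $T$ with covariance $X^2$, so it is positive definite.

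At $X=I$ and $\rho>0$, the matrix $\Theta$ commutes with all permutations and so is scalar. Its trace is

$$\mathbb E\Big[(1-\omega g)\sum_{e\in S,\,j\notin S}s_es_j(\xi_e-\xi_j)\Big]>0.$$

Thus $\Theta\succ0$ wherever $\rho\|I-X\|=0$. By compactness, $\Theta\succ0$ wherever $\rho\|I-X\|\le\delta_*$, for some $\delta_*>0$. Finally, $\rho\|I-X\|=\sigma_1-\sigma_n$. ■

**Part 3: Proof of (a).** Take $\rho_*=\max(\kappa,1/\lambda)$, $\kappa_*=\exp(n\kappa)$ and $\delta=\delta_*/(2n)$, so that $P_0\in\mathcal G$. Suppose $P_s\in\mathcal G$ for all $s<t$. These routers have full rank and hence positive loads. By (8) and Lemma 10, their feedback is reinforcing, so (3) holds at time $t$. Lemma 9 then gives

$$\sigma_1\le\rho_*,\qquad\sigma_1/\sigma_n\le\exp(n(\kappa-1)),\qquad\sigma_1-\sigma_n\le n\delta=\delta_*/2. \tag{9}$$

Hence $P_t\in\mathcal G$, and (a) follows by induction.

**Part 4: Proof of (b).** Let $\mathcal G'$ be the compact subset of $\mathcal G$ on which $\mathrm{vol}(P)\ge\min(v_0,1/(2\lambda))$, and assume $\alpha\le\lambda/2$. By continuity, $\Lambda(\omega,P)$ and the matrices (7) have eigenvalues bounded above and away from zero on $\mathcal G'$. We show by induction that

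$$P_t\in\mathcal G',\qquad\max_e\|W_{e,t}-R_{t+1}U\|\le C_1\chi R_{t+1}. \tag{10}$$

The constant $C_1$ is chosen below, and $c_*$ is small enough that $C_1\chi\le1$ and $\chi\le1$. Statement (10) is true at $t=-1$. Assume it up to time $t$.

*Sampling error.* Divide the expert gradients by $\alpha$ and the router gradient by $\omega_t$. Given a past satisfying (10), their entries are averages of $N$ independent, uniformly sub-Gaussian variables. A union bound shows that, with probability at least $1-p$, all sampling errors are $O(\chi)$ at every step up to $t_*$ at which (10) holds. We work on this event.

*Experts.* The normalized negative gradient at step $s\le t$ is $U\Sigma_{e,s}+O(\chi+\alpha C_1\chi/\lambda)$. The normalized momentum is a weighted average of these matrices. The map $M\mapsto M(M^\top M)^{-1/2}$ is Lipschitz near any compact set of matrices of full column rank. So the update is within $C_2\chi(1+\alpha C_1/\lambda)$ of $U$, where $C_2$ does not depend on $C_1$. Take $C_1=2C_2$ and $\alpha\le\lambda/C_1$. This distance is then at most $C_1\chi$, which gives the second part of (10) at time $t+1$.

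*Router.* The router does not move at step $-1$. For $0\le s\le t$, (10) gives

$$V_s=\omega_s\big(\Lambda(\omega_s,P_s)P_s+O(\chi)\big).$$

We also have $\|P_s-P_t\|=O(\eta(t-s))$, $\omega_s\le\omega_t$ and $\sum_jj\beta^j<\infty$. Therefore

$$\frac{M_t}{\sum_{s=0}^t\beta^{t-s}\omega_s}=\bar\Lambda_tP_t+\Delta_t,\qquad\|\Delta_t\|=O(\chi),$$

where $\bar\Lambda_t$ is a weighted average of the $\Lambda(\omega_s,P_s)$. The right side is $B_tP_t+N_t$ with

$$B_t=\bar\Lambda_t+\Delta_tP_t^\top K_t^{-1},\qquad N_t=\Delta_t(I-P_t^\top K_t^{-1}P_t).$$

Since $\bar\Lambda_t$ and $K_t$ are uniformly positive definite, Lemma 8 applies with $\theta,\varphi=O(\chi)$. It gives $\mathrm{vol}(P_{t+1})\ge\gamma\,\mathrm{vol}(P_t)+\eta(1-O(\chi^2))$.

Thus (3) holds at time $t+1$ with its left side multiplied by $1-O(\chi^2)$. By Lemma 9, this adds $O(\chi^2)$ to $\varepsilon_{t+1}$ and to the last two bounds in (9). For small $c_*$ we get $P_{t+1}\in\mathcal G'$, together with the claimed load bounds. □

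### D.1. Proof of Proposition 5

Let $A=\{1,\dots,k\}$, $w=\mathbf 1_A-\mathbf 1_{A^c}$ and $\ell=d-E$. Take $\bar P=[\,w\ \cdots\ w\ \ I_E\,]$, with $\ell$ copies of $w$. Since $\Pi\bar P$ has rank $n$, Theorem 4(a) proves the Muon claim for small $x_0$. For AdamW we keep the uncentered matrix and assume $x_0\le1/\lambda'$.

**The gradient on the repeated columns.** Suppose the first $\ell$ columns equal $xw$ with $x>0$. Suppose also that the last block is invariant under simultaneous row and column permutations preserving $A$. The logits are

$$z=\rho(\tau w+Y\xi'),\qquad\rho=x\sqrt\ell,$$

where $\rho Y$ is the last block, and $\tau\in\mathbb R$ and $\xi'\in\mathbb R^E$ are independent standard Gaussians. By symmetry and the zero column sums, each of the first $\ell$ columns of (8) equals

$$\frac{\omega q}{\sqrt\ell}\Big(\frac{\mathbf 1_A}k-\frac{\mathbf 1_{A^c}}{E-k}\Big),\qquad q=\mathbb E\big[\tau(1-\omega g)\,\mathbf 1_A^\top D(z)\mathbf 1_S\big]\le1.$$

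Let $Y\to0$. Outside an event of vanishing probability, $S=A$ when $\tau>0$ and $S\subseteq A^c$ when $\tau<0$. Writing $s_A=\sum_{e\in A}s_e$, the factor $\mathbf 1_A^\top D\mathbf 1_S$ equals $s_A(1-s_A)$ in the first case and $-s_As_S$ in the second. So $q$ converges to a positive continuous function of $(\omega,\rho)$, uniformly on compact subsets of $[0,1]\times[0,\infty)$.

Put $C_0=((1-\beta_2)(1-\beta_1^2/\beta_2))^{-1/2}$. There are then $q_0,y_0>0$, independent of $d$, such that

$$\rho\le C_0/\lambda,\ \ \|Y\|\le y_0\quad\Longrightarrow\quad q\ge q_0,\ \ \Pr[S=A]\ge0.49,\ \ \Pr[S\subseteq A^c]\ge0.49. \tag{11}$$

By symmetry all loads are then positive, so (8) remains valid at the next step.

**AdamW preserves the pattern.** Assume that the stated form and the hypothesis of (11) hold up to time $t$. Adam's update of an entry is odd in that entry's gradient history and is unchanged when the history is multiplied by a positive constant. So the first $\ell$ columns remain equal multiples of $w$, and the last block keeps its symmetry.

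By Cauchy–Schwarz, every bias-corrected Adam update has magnitude at most $C_0$. The update of $x$ is at least $c_0=(1-\beta_1)q_0$. Indeed, after removing the constant factor, its first moment is at least $(1-\beta_1)\omega_tq_0$ and its second moment is at most $\omega_t^2$.

Define $\Gamma'_t$ and $R'_t$ from AdamW's step size and weight decay, and let $b_t=\Gamma'_tx_0+R'_t\le1/\lambda'$. Then $x_{t+1}\ge c_0b_{t+1}$, and all entries have magnitude at most $C_0b_{t+1}$. Hence

$$\rho_{t+1}\le C_0/\lambda,\qquad\|Y_{t+1}\|\le\frac{EC_0}{c_0\sqrt\ell}\le y_0$$

for large $d$. The same bounds hold at $t=0$, so (11) applies at every step. □

## Appendix E. Proofs of Theorem 6 and Corollary 7

The feedback (5) is scale invariant, so we may rescale to $\lambda=1$. The function $F(P)=\mathbb E\,T(Ph)$ is convex, positively homogeneous and Lipschitz. It satisfies $F(Q)\ge\langle V_t,Q\rangle$ for every $Q$, with equality at $Q=P_t$. Muon thus maximizes a convex function by linearization, as in [7]. Part 1 adapts the Lyapunov function of [3, 4].

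**Part 1: Successive routers agree.** Define

$$G_t=\langle M_t,O_t-P_t\rangle,\qquad D_t=F(P_{t+1})-\langle V_t,P_{t+1}\rangle\ge0.$$

The sequence $M_t$ is bounded, $\langle M_t,O_t\rangle$ is its nuclear norm, and $\|P_t\|\le1+\gamma^t\|P_0\|$. So $G_t\ge-C\gamma^t$ for a constant $C$. Optimality of $O_{t-1}$ gives

$$\langle M_{t-1},O_t-P_t\rangle\le\langle M_{t-1},O_{t-1}-P_t\rangle=\gamma G_{t-1}.$$

Since $F(P_{t+1})-F(P_t)=\eta\langle M_t-\beta M_{t-1},O_t-P_t\rangle+D_t$, the bounded sequence $\mathcal L_t=F(P_t)-\eta\beta\gamma G_{t-1}$ satisfies

$$\mathcal L_{t+1}-\mathcal L_t\ge\eta(1-\beta\gamma)G_t+D_t.$$

The negative parts of the right side are summable. Hence $\mathcal L_t$ converges, $G_t\to0$, $D_t\to0$, and $F(P_t)$ converges. Moreover,

$$0\le F(P_t)+F(P_{t+1})-F(P_t+P_{t+1})\le D_t.$$

Let $(P,O)$ be any limit point of $(P_t,O_t)$, and put $P'=\gamma P+\eta O$ and $Q=P+P'$. Then $F(P)=F(P')$ and $F(Q)=F(P)+F(P')$. Subadditivity of $T$, continuity and full support give

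$$T(Qh)=T(Ph)+T(P'h)\quad\text{for every }h.$$

So every top-$k$ set of $Qh$ is a top-$k$ set of both $Ph$ and $P'h$.

**Part 2: Agreement forces a simplex.** If $Qh=0$, every $k$-set is a top set of $Ph$ and of $P'h$. Both vectors are then zero, and so is $Oh$. Thus $\ker Q\subseteq\ker P\cap\ker O$. It follows that $Q$ has rank $n$ and $P=XQ$, where every top set of $z$ is a top set of $Xz$.

Take $z$ with $z_i=z_j$ in positions $k$ and $k+1$, and no other ties. It has two top sets, and comparing them gives $(Xz)_i=(Xz)_j$. Such $z$ span the hyperplane $\{z_i=z_j\}$ of $\mathcal Z$. So every difference $\mathbf e_i-\mathbf e_j$ of basis vectors is an eigenvector of $X^\top$. The relations $\mathbf e_i-\mathbf e_l=(\mathbf e_i-\mathbf e_j)+(\mathbf e_j-\mathbf e_l)$ force a common eigenvalue $x$. It is nonnegative, because a negative multiple changes the top set.

Hence $P=xQ$, and likewise $P'=x'Q$ with $x'\ge0$. Since $F(Q)>0$ and $F(P)=F(P')$, we get $P=P'$ and therefore $P=O$. Every limit point satisfies $PP^\top=I$. The loads are continuous and positive at full-rank routers, so compactness gives $\liminf_tu_e>0$. □

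**Part 3: The shared direction.** At any limit point the logits have the law of $P\mu+\xi$, with $\|P\mu\|\le\|\mu\|$. Data processing, as in Lemma 9, gives the perplexity bound.

Now let $k=1$, and let $\Psi$ be the standard normal distribution function. The Neyman–Pearson lemma gives

$$u_e\le\Psi\big(\Psi^{-1}(1/E)+\|\mu\|\big).$$

Since $\Psi^{-1}(1/E)=-(1+o(1))\sqrt{2\log E}$, this is $o(1)$ below the threshold.

Above the threshold, let $w=\Pi\mathbf e_1/\|\Pi\mathbf e_1\|$, and choose $P$ with $PP^\top=I$ and $P^\top w=\mu/\|\mu\|$. The logits are $\|\mu\|w+\xi$. Expert 1 leads in mean by at least $\|\mu\|$, so $u_1=1-o(1)$. By symmetry, $\Pi u=xw$ for some $x>0$. Applying Proposition 2 to $\xi\mapsto T(\|\mu\|w+\xi)$ gives

$$V=\Lambda P+\Pi u\,\mu^\top=\big(\Lambda+x\|\mu\|\,ww^\top\big)P,\qquad\Lambda\succ0.$$

The orthogonal factor of every positive multiple of $V$ is $P$. So Muon started at $P$ stays there. □
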